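\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the limit theorems for spectral anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) protects a data set by randomly permuting, sign-changing or rotating each of its left singular vectors. For normal data, Perkonoja and Virta found the limiting distributions of the mean and covariance matrix of the released data. Their proof of the covariance theorem needs a different central limit argument for each form of SA, including a version of Stein's method with random dependency neighbourhoods. We prove both theorems under the same assumptions with one short argument, valid in every dimension. The error added by SA is governed by the left singular vectors, and these are exactly independent of the original sample moments. Hence the sampling error and the anonymization error can be treated one at a time, and the central limit theorem for i.i.d.\ vectors suffices for both.

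\keywords{Anonymization \and Limiting distribution \and Orthogonal invariance \and Singular value decomposition}
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimate computed from anonymized data carries two errors, one from sampling and one from the anonymization, and valid inference requires the distribution of their sum. This note concerns that distribution for the spectral anonymization (SA) of Lasko and Vinterbo \cite{lasko} and for the two variants proposed by Perkonoja and Virta \cite{pv}.

Let $X_n \in \mathbb{R}^{n \times p}$, $n > p$, be a data matrix and let $H_n := I_n - (1/n) 1_n 1_n'$. The sample mean and covariance matrix are $\bar{x}_n := (1/n) X_n' 1_n$ and $S_n := (1/n) X_n' H_n X_n$ (the divisor $n-1$ would give the same limits). Take a singular value decomposition $H_n X_n = U_n D_n V_n'$ with $U_n = (u_{n1} \mid \cdots \mid u_{np}) \in \mathbb{R}^{n \times p}$. Write $\mathcal{P}_n$, $\mathcal{J}_n$ and $\mathcal{O}_n$ for the groups of $n \times n$ permutation matrices, diagonal $\pm 1$ matrices and orthogonal matrices. For $\mathcal{A} \in \{\mathcal{P}, \mathcal{J}, \mathcal{O}\}$, the method $\mathcal{A}$-SA draws $T_{n1}, \ldots, T_{np}$ from the uniform (Haar) distribution on $\mathcal{A}_n$, independently of each other and of the data, and releases
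\begin{align*}
    X_{n, \mathcal{A}} := U_{n0} D_n V_n' + 1_n \bar{x}_n', \qquad U_{n0} := (T_{n1} u_{n1} \mid \cdots \mid T_{np} u_{np}).
\end{align*}
The sample mean and covariance matrix of $X_{n, \mathcal{A}}$ are denoted by $\bar{x}_{n, \mathcal{A}}$ and $S_{n, \mathcal{A}}$.

Their limiting distributions under normality were obtained in \cite{pv}, and we know of no other proof. The harder result is the one for $S_{n, \mathcal{A}}$. In \cite{pv}, its elements are approximated by mutually dependent quadratic forms in the data, whose covariances are computed and carried to the limit by uniform integrability. Joint normality is then shown three times. For $\mathcal{J}$-SA it follows from the central limit theorem (CLT), and for $\mathcal{O}$-SA from a further randomization with Haar matrices and $\chi$-variables. For $\mathcal{P}$-SA, the Stein's method proof of \cite[Theorem 3.6]{ross} is adapted to random dependency neighbourhoods, with the details given for $p = 2$.

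Our contribution is a proof that needs none of these steps after the approximation. We separate the two errors \textit{before} approximating, at which point exact independence is available. No joint limit theorem is then required, and the anonymization error, viewed on its own, reduces to the sample cross-products of a matrix of i.i.d.\ standard normal variables.

The independence we use is classical and goes back at least to James \cite{james}; we include its short proof. The random rotation in that proof is known in disclosure control as random orthogonal matrix masking \cite{ting}, see also the treatment of scores and loadings in \cite{langsrud}. From \cite{pv} we keep the idea of splitting off the off-diagonal part of $U_{n0}' U_{n0}$, and that of replacing singular vectors by data columns through a variance bound for quadratic forms. The normality of the transformed data columns is also noted there, where it serves to bound moments. No result of \cite{pv} is assumed below.

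Section \ref{sec:asymp} states the theorems together with the decompositions behind them, and Section \ref{sec:conclusion} discusses the roles of the assumptions. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Asymptotic utility}\label{sec:asymp}

We treat the mean first and the covariance matrix second. The setting is that of \cite{pv}: the dimension $p$ is fixed, the rows of $X_n$ are i.i.d.\ $\mathcal{N}_p(\mu, \Sigma)$ with $\Sigma$ positive definite, and the following condition holds.

\begin{assumption}\label{assu:eigenvalues}
    Every eigenvalue of $\Sigma$ is simple.
\end{assumption}

Fix an eigendecomposition $\Sigma = O \Lambda O'$ and put $\Sigma^{1/2} := O \Lambda^{1/2}$. The sample version of this root is $L_n := V_n D_n / \sqrt{n}$, which satisfies
\begin{align}\label{eq:root}
    S_n = L_n L_n', \qquad X_{n, \mathcal{A}} = \sqrt{n}\, U_{n0} L_n' + 1_n \bar{x}_n'.
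\end{align}
The columns of $U_n$ are centered and orthonormal. We measure how far those of $U_{n0}$ are from being so by
\begin{align*}
    m_n := U_{n0}' 1_n, \qquad G_n := \sqrt{n} (U_{n0}' U_{n0} - I_p).
\end{align*}
Averaging the rows of $X_{n, \mathcal{A}}$ in \eqref{eq:root} splits the error of the mean into a sampling part and an anonymization part,
\begin{align}\label{eq:split_mean}
    \sqrt{n} (\bar{x}_{n, \mathcal{A}} - \mu) = \sqrt{n} (\bar{x}_n - \mu) + L_n m_n.
\end{align}
The first part is exactly $\mathcal{N}_p(0, \Sigma)$. The sum behaves as follows, with $\rightsquigarrow$ standing for convergence in distribution as $n \rightarrow \infty$.

\begin{theorem}[Perkonoja and Virta]\label{theo:means}
    Let Assumption \ref{assu:eigenvalues} hold. Then $\bar{x}_{n, \mathcal{P}} = \bar{x}_n$ and
    \begin{align*}
        \sqrt{n} (\bar{x}_{n, \mathcal{A}} - \mu) \rightsquigarrow
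        \begin{cases}
            \mathcal{N}_p(0, \Sigma) & \text{for } \mathcal{A} = \mathcal{P}, \\
            \mathcal{N}_p(0, 2 \Sigma) & \text{for } \mathcal{A} \in \{\mathcal{J}, \mathcal{O}\}.
        \end{cases}
    \end{align*}
\end{theorem}

For the covariance matrix, \eqref{eq:root} gives $S_{n, \mathcal{A}} = L_n U_{n0}' H_n U_{n0} L_n'$. Since $U_{n0}' H_n U_{n0} = I_p + G_n/\sqrt{n} - m_n m_n'/n$, the counterpart of \eqref{eq:split_mean} is
\begin{align}\label{eq:split_cov}
    \sqrt{n} (S_{n, \mathcal{A}} - \Sigma) = \sqrt{n} (S_n - \Sigma) + L_n \left( G_n - \frac{m_n m_n'}{\sqrt{n}} \right) L_n'.
\end{align}
In the main theorem below, $\mathrm{vec}$ stacks the columns of a matrix, $\otimes$ is the Kronecker product, $K_{p,p}$ is defined by $K_{p,p} \mathrm{vec}(B) = \mathrm{vec}(B')$ for $B \in \mathbb{R}^{p \times p}$, and $\Delta_p := \mathrm{diag}\{\mathrm{vec}(I_p)\}$.

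\begin{theorem}[Perkonoja and Virta]\label{theo:covariances}
    Let Assumption \ref{assu:eigenvalues} hold. For each $\mathcal{A} \in \{\mathcal{P}, \mathcal{J}, \mathcal{O}\}$, we have $\sqrt{n}\, \mathrm{vec}(S_{n, \mathcal{A}} - \Sigma) \rightsquigarrow \mathcal{N}_{p^2}(0, \Psi)$, where
    \begin{align*}
        \Psi := (\Sigma^{1/2} \otimes \Sigma^{1/2}) (2 I_{p^2} + 2 K_{p,p} - 2 \Delta_p) (\Sigma^{1/2} \otimes \Sigma^{1/2})'.
    \end{align*}
\end{theorem}

The proof delivers this limit in a form that is easier to interpret. Let $W$ be a symmetric $p \times p$ matrix whose elements on and above the diagonal are independent, with $w_{kk} \sim \mathcal{N}(0, 2)$ and $w_{k\ell} \sim \mathcal{N}(0, 1)$ for $k < \ell$. Let $W_0$ be an independent copy of $W$ with its diagonal set to zero. The covariance matrices of $\mathrm{vec}(W)$ and $\mathrm{vec}(W_0)$ are $I_{p^2} + K_{p,p}$ and $I_{p^2} + K_{p,p} - 2 \Delta_p$. As $\mathrm{vec}(ABA') = (A \otimes A) \mathrm{vec}(B)$, Theorem \ref{theo:covariances} is equivalent to
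\begin{align}\label{eq:matrix_form}
    \sqrt{n} (S_{n, \mathcal{A}} - \Sigma) \rightsquigarrow \Sigma^{1/2} (W + W_0) (\Sigma^{1/2})'.
\end{align}
Here $W$ comes from the first term of \eqref{eq:split_cov} and $W_0$ from the second. In the eigenbasis of $\Sigma$, SA thus adds an independent copy of the sampling error to every off-diagonal element, which is why exactly these asymptotic variances double.

\section{Conclusion}\label{sec:conclusion}

The proof shows what each hypothesis is for. Assumption \ref{assu:eigenvalues} is used once, to obtain $L_n \rightarrow_p \Sigma^{1/2}$. The choice of group enters the limit of $G_n$ only through the bound $\mathrm{tr}(T_{nk}' T_{n\ell}) = O_p(\sqrt{n})$ for $k \neq \ell$, which explains why the three forms of SA estimate covariances equally well. Normality supplies the rotational invariance that both separates the two errors and removes the matrices $T_{nk}$ from the distribution of the second one. Data from other distributions, which Theorems \ref{theo:means} and \ref{theo:covariances} do not cover, would therefore call for a different argument.

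\appendix

\section{Proofs of technical results}\label{sec:proofs}

We drop the index $n$, except from $1_n$ and $I_n$, and put $h := 1_n / \sqrt{n}$, so that $H = I_n - h h'$.

We first fix the decomposition. Order the diagonals of $\Lambda$ and $D$ decreasingly. Nothing is lost, since the $T_k$ are i.i.d.\ and the law of the limit in \eqref{eq:matrix_form} does not depend on the order of the columns of $\Sigma^{1/2}$. As $S$ has a density, almost surely its eigenvalues are positive and simple and the diagonal of $O'V$ has no zeros. Changing the signs of the $k$th columns of both $U$ and $V$ leaves $X_{\mathcal{A}}$ unchanged, so we may take that diagonal to be positive. Then $L$ is a function of $S$. Simple eigenvalues and their unit eigenvectors, with the signs so fixed, depend continuously on the matrix. Hence $S \rightarrow_p \Sigma$ and Assumption \ref{assu:eigenvalues} give
\begin{align}\label{eq:L}
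    L \rightarrow_p \Sigma^{1/2}.
\end{align}

Write $X = 1_n \mu' + Z (\Sigma^{1/2})'$, where $Z = (z_1 \mid \cdots \mid z_p)$ has i.i.d.\ $\mathcal{N}(0,1)$ elements. From $HX = \sqrt{n}\, U L'$ and \eqref{eq:L},
\begin{align}\label{eq:U}
    \sqrt{n}\, u_k = H Z c_k, \quad \text{where} \quad (c_1 \mid \cdots \mid c_p) := (L^{-1} \Sigma^{1/2})' \rightarrow_p I_p.
\end{align}
Conditioning on the orthogonal matrices $T_1, \ldots, T_p$ shows that
\begin{align*}
    Y = (y_1 \mid \cdots \mid y_p) := (T_1 z_1 \mid \cdots \mid T_p z_p)
\end{align*}
also has i.i.d.\ $\mathcal{N}(0,1)$ elements. Finally,
\begin{align}\label{eq:linear}
    Z'a = O_p(1) \quad \text{whenever $a \in \mathbb{R}^n$ is independent of $Z$ and $\|a\| \leq 1$,}
\end{align}
because then $\mathrm{E} \|Z'a\|^2 \leq p$.

The first lemma separates the two errors.

\begin{lemma}\label{lem:independence}
    For every $n > p$, the pair $(m, G)$ is independent of $(\bar{x}, S)$.
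\end{lemma}

\begin{proof}
    Let $Q$ be independent of $X$ and uniform on the group $\{Q \in \mathcal{O}_n : Q 1_n = 1_n\}$. By normality, $QX$ has the same law as $X$. Replacing $X$ by $QX$ preserves $\bar{x}$, $S$ and $L$, and turns $U = HX(L')^{-1}/\sqrt{n}$ into $QU$. So $(U, \bar{x}, S)$ has the same law as $(QU, \bar{x}, S)$. The group acts transitively on the orthonormal $p$-tuples orthogonal to $1_n$, so the conditional law of $QU$ given $X$ does not depend on $X$. Thus $U$ is independent of $(\bar{x}, S)$. The claim follows, as $(m, G)$ is a function of $U$ and $(T_1, \ldots, T_p)$, and the latter is independent of $X$. \qed
\end{proof}

The second lemma contains the only estimates that involve the three groups.

\begin{lemma}\label{lem:groups}
    Let $T$ be uniform on $\mathcal{A}_n$. Then $\mathrm{tr}(T) = O_p(\sqrt{n})$. If $\mathcal{A} \in \{\mathcal{J}, \mathcal{O}\}$, then also $h'Th = o_p(1)$.
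\end{lemma}

\begin{proof}
    For $\mathcal{P}$, the trace is non-negative with mean $1$. For $\mathcal{J}$ and $\mathcal{O}$, changing the sign of one row preserves the law of $T$, so products of elements from different rows have mean zero. Hence $\mathrm{E}[\{\mathrm{tr}(T)\}^2] = \sum_i \mathrm{E}(t_{ii}^2) \leq n$ and $\mathrm{E}\{(h'Th)^2\} = \mathrm{E}\|Th\|^2/n = 1/n$. Markov's inequality gives the claims. \qed
\end{proof}

\begin{proof}[of Theorem \ref{theo:means}]
    For $\mathcal{P}$-SA, the $k$th element of $m$ is $m_k = 1_n' T_k u_k = 1_n' u_k = 0$, and \eqref{eq:split_mean} gives the result. For the other two forms, \eqref{eq:U}, \eqref{eq:linear} and Lemma \ref{lem:groups} give
    \begin{align*}
        m_k = h' T_k H Z c_k &= h' T_k H z_k + o_p(1) \\
        &= h' y_k - (h' T_k h)(h' z_k) + o_p(1) = h' y_k + o_p(1).
    \end{align*}
    Thus $m = Y'h + o_p(1) \rightsquigarrow \mathcal{N}_p(0, I_p)$. By Lemma \ref{lem:independence}, \eqref{eq:L} and Slutsky's lemma, the right-hand side of \eqref{eq:split_mean} converges in distribution to the sum of two independent $\mathcal{N}_p(0, \Sigma)$ vectors. \qed
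\end{proof}

\begin{proof}[of Theorem \ref{theo:covariances}]
    The rows of $Z$ are i.i.d.\ $\mathcal{N}_p(0, I_p)$, and so are those of $Y$. The CLT, applied to each matrix separately, yields
    \begin{align}\label{eq:clt}
        \sqrt{n} (Z'Z/n - I_p) \rightsquigarrow W \quad \text{and} \quad \sqrt{n} (Y'Y/n - I_p) \rightsquigarrow W.
    \end{align}
    By \eqref{eq:linear}, $Z'HZ = Z'Z + O_p(1)$, so the sampling error satisfies
    \begin{align}\label{eq:sampling}
        \sqrt{n} (S - \Sigma) \rightsquigarrow \Sigma^{1/2} W (\Sigma^{1/2})'.
    \end{align}

    We next find the limit of $G$. Its diagonal is zero because $\|T_k u_k\| = 1$. Fix $k \neq \ell$ and let $T := T_k' T_\ell$, which is uniform on $\mathcal{A}_n$ and independent of $Z$. Centering is again negligible, since by \eqref{eq:linear},
    \begin{align*}
        Z'HTHZ = Z'TZ - (Z'h)(h'TZ) - (Z'HTh)(h'Z) = Z'TZ + O_p(1).
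    \end{align*}
    Given $T$, an off-diagonal element of $Z'TZ$ has mean $0$ and variance $\|T\|_F^2 = n$, where $\|\cdot\|_F$ is the Frobenius norm. A diagonal element has mean $\mathrm{tr}(T)$ and variance $2\|(T + T')/2\|_F^2 \leq 2n$. Chebyshev's inequality and Lemma \ref{lem:groups} therefore give $Z'TZ = O_p(\sqrt{n})$, and by \eqref{eq:U},
    \begin{align*}
        g_{k\ell} = c_k' \, \frac{Z'HTHZ}{\sqrt{n}} \, c_\ell = \frac{z_k' T z_\ell}{\sqrt{n}} + o_p(1) = \frac{y_k' y_\ell}{\sqrt{n}} + o_p(1).
    \end{align*}
    Up to $o_p(1)$, the matrix $G$ is thus the off-diagonal part of $\sqrt{n}(Y'Y/n - I_p)$, and \eqref{eq:clt} gives $G \rightsquigarrow W_0$.

    By Lemma \ref{lem:independence}, this convergence holds jointly with \eqref{eq:sampling}, with independent limits. Moreover, $m m'/\sqrt{n} = o_p(1)$, since $m = O_p(1)$ by the previous proof. Inserting these facts and \eqref{eq:L} into \eqref{eq:split_cov}, we obtain \eqref{eq:matrix_form} from Slutsky's lemma. \qed
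\end{proof}

\end{document}
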